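# Uphill from the Mode: Sharp dimension dependence for Metropolis-adjusted kinetic Langevin Monte Carlo on Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of Metropolis-adjusted OBABO with Neal's non-reversibly updated uniform on Gaussian targets with condition number $\kappa$ in dimension $d$. Bou-Rabee showed that $\tilde O(\sqrt{\kappa d})$ steps suffice from a narrow Gaussian at the minimizer. For $d$ above an absolute constant, we give a Gaussian target on which $c\sqrt{\kappa d/\log(e\kappa d)}$ steps are necessary from this start. The bound holds for every constant stable step size, every constant friction, every epoch length, and every exact rule for accepting a step or reversing the velocity. Over starts whose density has $L^2$ norm at most $e^K$, with $K$ between an absolute constant and $d$, the optimal worst-case cost of total variation accuracy $1/4$ is $\tilde\Theta(\sqrt\kappa\,(dK)^{1/4})$. The obstruction depends on a sign. On every Gaussian target, $\tilde O(\sqrt\kappa\,d^{1/4})$ adjusted steps reach accuracy $1/4$ if the narrow start is replaced by an overdispersed one, or if velocity Verlet is replaced by position Verlet. The lower bounds come from an infinite measure, built from the Newtonian kernel, that every exact Verlet move preserves and that friction inflates at a rate at most logarithmic in the dimension.

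## 1. Introduction

Consider a Gaussian law on $\mathbb R^d$ whose precision matrix has spectrum in $[m,L]$, and put $\kappa=L/m$. Bou-Rabee [3] proved that Metropolis-adjusted OBABO with a non-reversibly updated uniform samples such a law in $\tilde O(\sqrt{\kappa d})$ gradient evaluations, starting from $\mathcal N(x_*,(2L)^{-1}I)$ at the minimizer $x_*$. His theorem also covers strongly log-concave targets with a Lipschitz Hessian. His lower bound is $\sqrt\kappa\,d^{1/6}$, and he asked whether the chain can reach $\sqrt\kappa\,d^{1/4}$ [3, Section 8]. Oberdörster [15] obtained that rate from polynomially warm starts. From the Gaussian start, which is only exponentially warm, his bound is weaker than $\sqrt{\kappa d}$.

We show that the exponent $1/2$ cannot be improved from this start, and we find the exponent at the intermediate degrees of warmness.

### 1.1. The sampler and the main result

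A step of the sampler partially refreshes the velocity and proposes one velocity Verlet step of size $h$. The proposal is accepted if its energy error is below a threshold $\ell$, and otherwise the velocity is reversed [10]. Following Neal [14], accepted energy errors are subtracted from $\ell$, which is redrawn from $\mathrm{Exp}(1)$ only once every $E$ steps. The tuning parameters are $h$, $E$ and the friction $\gamma$. We write $\bar h=h\sqrt L$, so that the integrator is stable for $\bar h<2$.

The table summarizes the results for Gaussian targets and total variation accuracy $1/4$, omitting logarithms. Here $M_2$ is the $L^2$ norm of the initial density with respect to the target. The new lower bounds require $d$ and $K$ to exceed an absolute constant, and they hold for all constant tunings with $\bar h<2$.

| Start | Earlier bounds | This paper |
|---|---|---|
| $\mathcal N(x_*,(2L)^{-1}I)$ | at most $\sqrt{\kappa d}$ [3] | at least $\sqrt{\kappa d}$ |
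| worst start with $\log M_2\le K\le d$ | between $\sqrt\kappa\,d^{1/6}$ [3] and $\sqrt\kappa\min\{d^{1/4}K^{1/2},d^{1/2}\}$ [3, 15] | exactly $\sqrt\kappa\,(dK)^{1/4}$ |
| $\mathcal N(x_*,2m^{-1}I)$ | $M_2=\infty$, so the $L^2$ bound of [3] does not apply | at most $\sqrt\kappa\,d^{1/4}$ |

The lower bounds use a single target for each $(\kappa,d)$, so tuning to the target does not help. They also use nothing about the acceptance rule except that it is exact. No other way of carrying, correlating or redrawing the uniform can therefore remove the factor $\sqrt d$ from the first row.

### 1.2. Ingredients of the proof

For a quadratic potential $U$, the energy error of velocity Verlet is the increment of $G=\frac{h^2}{8}|\nabla U|^2$. A chain started too close to the minimizer must raise $G$ by about $\bar h^2d$ before it is near equilibrium.

*(a) A nearly invariant measure.* On an eigenspace of dimension $N$, Verlet preserves the area $|x\wedge v|$. Hence every exact move along Verlet orbits preserves the measure
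$$e^{-G}\,|x\wedge v|^{-(N-3)}\,dx\,dv .$$
As a function of the part of $v$ orthogonal to $x$, this density is the Newtonian kernel, which Gaussian noise can only decrease. Contracting $v$ by a factor $r$ multiplies the measure by $r^{-3}$, whereas it multiplies Lebesgue measure by $r^{-N}$.

*(b) A speed limit.* Comparing the law of the chain with this measure shows that, on a target with two eigenspaces, $G$ rises by only a logarithmic amount per friction time. This holds for every exact rule, however often the threshold is redrawn (Proposition 3.2).

*(c) Diffusion in the flat directions.* High friction loosens the speed limit, but it makes the directions of curvature $m$ diffusive. We prove this in forms that allow the reversals to depend on the state (Section 4).

*(d) The sign of the energy error.* If $G$ has to fall rather than rise, only its fluctuations cause rejections. These have size $\bar h^2\sqrt d$, which permits $\bar h\approx d^{-1/4}$ (Section 6).

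### 1.3. Sketch of the proof of Theorem 1

Take $m=1$. Let $\tau\approx\min\{n,1/(\gamma h)\}$, and at least $1$, be the number of steps over which the velocity is remembered in a run of $n$ steps. Up to logarithms, mixing requires
$$\frac n\tau\gtrsim h^2\kappa d\quad\text{by (b)},\qquad\qquad n\tau\gtrsim\frac1{h^2}\quad\text{by (c)}.$$
In the product both $h$ and $\tau$ cancel, leaving $n^2\gtrsim\kappa d$.

### 1.4. Relation to the literature

*Slow starts of Metropolis chains.* The transient phase of MALA from the mode is studied in [8, 11]. Lee, Shen and Tian [12] prove lower bounds for MALA, and a relaxation time bound of order $\kappa\sqrt d/(j\sqrt{\log d})$ for HMC with a fixed number $j$ of leapfrog steps. Zhang, Altschuler and Chewi [16] discuss the resulting $d^{1/2}$ barrier for Metropolized HMC. In these works the velocity is fully refreshed and the obstacle is a low acceptance probability. For OBABO from the Gaussian start, the first proposal is accepted with probability close to one whenever $\bar h\ll d^{-1/4}$, so a different argument is needed.

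*The persistent uniform.* It is observed in [3, Section 5.1] that on a Gaussian target $\ell+G$ is constant during an epoch. This limits the rise of $G$ to about one unit per epoch, which would suffice for (b) if epochs were at least as long as the friction time. The measure in (a) handles all other tunings and rules. We have not found it in the sampling literature. The lower bounds of [2] concern unadjusted splittings from cold starts, and those of [4] concern non-smooth Hessians and the $\sqrt\kappa$ factor.

*Avoiding the barrier.* The rate $d^{1/4}$ is obtained in [1, 16] by means of an unadjusted warm-up. Theorem 3 instead keeps the Metropolis test from the first step, though only for Gaussian targets and fixed accuracy. Bou-Rabee and Sanz-Serna [6] pointed out that the two Verlet integrators behave oppositely away from stationarity, and Theorem 3 turns that observation into a mixing bound. Adjusted OABAO was analyzed in [5].

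### 1.5. Organization

Section 2 contains the definitions and statements. Section 3 proves the speed limit, and Section 4 treats the flat directions. Section 5 combines them to give the lower bounds. The upper bounds are proved in Section 6, and Section 7 lists open problems.

## 2. Setting and main results

### 2.1. Notation and assumptions

After a translation and a rescaling we may take $x_*=0$, $m=1$ and $L=\kappa\ge1$. Let $\mathcal G$ be the set of potentials $U(x)=\frac12\langle x,\Omega x\rangle$ on $\mathbb R^d$ with $I\preceq\Omega\preceq\kappa I$. Put
$$H(x,v)=U(x)+\tfrac12|v|^2,\qquad \mu\propto e^{-H},\qquad \bar h=h\sqrt\kappa,\qquad \Lambda=\log(e\kappa d).$$
Thus $\mu=\mu_x\otimes\varphi$, with $\varphi$ the standard Gaussian law. For a law $\nu$ on $\mathbb R^{2d}$, let $M_2(\nu)=\|d\nu/d\mu\|_{L^2(\mu)}$. Inequalities between measures are meant setwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

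All lower bounds use the target
$$U_\circ(x)=\tfrac\kappa2|x^{(1)}|^2+\tfrac12|x^{(2)}|^2,\qquad x^{(b)}\in\mathbb R^{d_b},\quad d_1=\lceil d/2\rceil,\quad d_2=\lfloor d/2\rfloor .$$
We call the two blocks *stiff* and *flat*. The Gaussian start of [3, Remark 2.5], centered at the exact minimizer, is
$$\nu_\circ=\mathcal N(0,(2\kappa)^{-1}I)\otimes\varphi .$$

### 2.2. Velocity Verlet

In an eigendirection of $\Omega$ with eigenvalue $\lambda$, put $q=\sqrt\lambda\,x$ and $\omega=h\sqrt\lambda$. The velocity Verlet map $\Phi$ acts by
$$q'=\big(1-\tfrac{\omega^2}2\big)q+\omega v,\qquad v'=-\omega\big(1-\tfrac{\omega^2}4\big)q+\big(1-\tfrac{\omega^2}2\big)v. \tag{2.1}$$
This matrix has determinant one and preserves $(1-\omega^2/4)q^2+v^2$. Consequently, with $G=\frac{h^2}8|\nabla U|^2$, the function
$$\tilde H=H-G=\tfrac12\sum_i\big(1-\tfrac{\omega_i^2}4\big)q_i^2+\tfrac12|v|^2 \tag{2.2}$$
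is invariant under $\Phi$ and under the reversal $S(x,v)=(x,-v)$.

For $r\in[0,1]$, the *refresh* $O_r$ replaces $v$ by $rv+\sqrt{1-r^2}\,\xi$, with an independent $\xi\sim\varphi$.

### 2.3. The adjusted chain

**Definition 2.1** (Adjusted OBABO [3]). Fix $h>0$, $\gamma\ge0$ and $E\in\mathbb N$. An epoch draws $\ell\sim\mathrm{Exp}(1)$ and then repeats the following $E$ times.

1. Apply $O_{e^{-\gamma h/2}}$, and call the result $z$.
2. With $\Delta H=H(\Phi z)-H(z)$, move to $(\Phi z,\ell-\Delta H)$ if $\ell>\Delta H$, and to $(Sz,\ell)$ otherwise.
3. Apply $O_{e^{-\gamma h/2}}$.

The kernel of one epoch is denoted by $P$. *Adjusted OABAO* is the same chain with $\Phi$ replaced by position Verlet, that is, a half drift, a full kick and a half drift.

The lower bounds hold for a larger family.

**Definition 2.2** (Orbit chains). Let $(\mathsf A,\alpha)$ be a standard probability space of auxiliary variables, and let $\bar\mu=\mu\otimes\alpha$. An *orbit move* is a Markov kernel on $\mathbb R^{2d}\times\mathsf A$ that preserves $\bar\mu$ and sends $z$ into its orbit $\{\Phi^iz,\ S\Phi^iz: i\in\mathbb Z\}$.

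An *orbit chain* from $\nu$ has initial law $\nu\otimes\alpha$. Its $j$-th step applies a refresh $O_{r_j}$ and then an orbit move, which may depend on $j$. Its position after $n$ steps is $X_n$.

A *one-step chain* is an orbit chain in which all $r_j$ equal the same $r\in[0,1]$, and each move sends $z$ to $\Phi z$ (acceptance) or to $Sz$ (rejection).

**Lemma 2.3.** *Suppose $\nu=\nu_x\otimes\varphi$. The position of adjusted OBABO after $n$ steps from $\nu$ has the same law as $X_n$ for a one-step chain with $r=e^{-\gamma h}$.*

*Proof.* Take $\alpha=\mathrm{Exp}(1)$. The map in item 2 of Definition 2.1 is a volume-preserving bijection that conserves $H+\ell$, so it preserves $\bar\mu$ [3, proof of Lemma 2.3]. Redrawing $\ell$ preserves $\bar\mu$ and commutes with the refreshes, so it can be absorbed into the next move. Two adjacent half-refreshes compose to $O_r$. The first refresh leaves $\nu$ unchanged whatever its coefficient, and the last one does not affect the position. ∎

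Other one-step chains are obtained from a fresh uniform at each step, Barker's rule, epochs of unequal lengths, or Neal's original update with a drifting uniform. The lower bounds below all use starts of the form $\nu_x\otimes\varphi$.

### 2.4. Main results

**Theorem 1** (The Gaussian start). *Let $d\ge2^{14}$, $\kappa\ge1$ and $U=U_\circ$. Every one-step chain with $\bar h<2$, started from $\nu_\circ$, satisfies*
$$\mathrm{TV}(\mathrm{Law}(X_n),\mu_x)>\tfrac12\qquad\text{for all }\ n<c\,\sqrt{\kappa d/\Lambda}.$$
*In particular, this holds for adjusted OBABO with any friction and any epoch length.*

The Hessian of $U_\circ$ is constant. So the term $\sqrt{\kappa d}$ in the bound of [3] for the Gaussian start is optimal in $\kappa$ and $d$ jointly, up to logarithms.

**Theorem 2** (Dependence on the warmness). *Let $\kappa\ge1$ and $2^{14}\le K\le d$.*

*(i) For $U=U_\circ$ there are two laws $\nu',\nu''$ with $\log M_2\le K$ that have the following property. For every one-step chain with $\bar h<2$ and every*
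$$n<c\,\Lambda^{-1/2}\sqrt\kappa\,(dK)^{1/4},$$
*at least one of the two starts gives $\mathrm{TV}(\mathrm{Law}(X_n),\mu_x)>\frac14$.*

*(ii) There are $h$ and $E$, depending only on $\kappa,d,K$, with*
$$E\le C\,\Lambda^{3/2}\sqrt\kappa\,(dK)^{1/4},$$
*such that adjusted OBABO with $\gamma=2$ satisfies $\mathrm{TV}(\nu P,\mu)\le\frac14$ for every $U\in\mathcal G$ and every $\nu$ with $\log M_2(\nu)\le K$.*

The lower bound extends to HMC with random durations.

**Corollary 2.4** (Full refreshment). *Let $U_\circ$, $K$, $\nu'$, $\nu''$ be as in Theorem 2(i). Consider Metropolized HMC with $\bar h<2$. In each iteration it refreshes the velocity fully and takes $J$ velocity Verlet steps, where $J$ is drawn independently from a fixed law. If $\mathrm{TV}(\mathrm{Law}(X_n),\mu_x)\le\frac14$ after $n$ iterations from both starts, then*
$$n\,(\mathbb EJ^2)^{1/2}\ge c\,\Lambda^{-1/2}\sqrt\kappa\,(dK)^{1/4}.$$

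For the uniform, exponential and triangular durations of [4], one has $\mathbb EJ^2\le C(\mathbb EJ)^2$. The left side is then comparable to the expected number of gradient evaluations. Taking $K=d$ shows that, for these laws, the term $\sqrt{\kappa(d+\log M_2)}$ in [4, Theorem 1] is also attained up to logarithms.

Finally, Theorem 1 depends on both the start and the integrator.

**Theorem 3** (Reversing the sign). *Let $d\ge1$ and $\kappa\ge1$. There are $h$ and $E\le C\Lambda^{3/2}\sqrt\kappa\,d^{1/4}$, depending only on $\kappa$ and $d$, such that with $\gamma=2$ and for every $U\in\mathcal G$, one epoch ends within total variation distance $\frac14$ of $\mu$ in each of these cases:*

*(i) adjusted OBABO started from $\mathcal N(0,2I)\otimes\varphi$;*

*(ii) adjusted OABAO started from $\nu_\circ$.*

## 3. A speed limit for orbit chains

### 3.1. A measure built from the Newtonian kernel

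Fix $N\ge4$ and put $k=N-3$. Let $\beta_1$ be $(2\pi)^{-1/2}$ times Lebesgue measure on $\mathbb R$. For $j=2,3$, define a measure on $\mathbb R^{k+j}$ by
$$\beta_j(dw)=(2\pi)^{-(k+j)/2}\,(k/e)^{k/2}\,|w|^{-k}\,dw .$$
For $j=1,2,3$ and $s,R>0$, on the space carrying $\beta_j$,
$$\mathcal N(0,s^2I)\le s^{-j}\beta_j,\qquad \beta_j(|w|\le R)\le R^j. \tag{3.1}$$

Both claims are clear for $j=1$. For $j=2,3$, the first follows from $t^ke^{-t^2/2}\le(k/e)^{k/2}$ with $t=|w|/s$. For the second, polar coordinates give
$$\beta_j(|w|\le R)=\frac{R^j}{j}\cdot\frac{2^{1-j/2}\,(k/2e)^{k/2}}{\Gamma((k+j)/2)},$$
and $\Gamma((k+j)/2)\ge\Gamma(k/2+1)\ge(k/2e)^{k/2}$.

For $q,v\in\mathbb R^N$ with $q\neq0$, write $v=u\,q/|q|+w$, where $u\in\mathbb R$ and $w\in q^\perp\cong\mathbb R^{k+2}$. Define
$$\mathfrak n_N(dq\,dv)=\beta_3(dq)\,\beta_2(dw)\,\beta_1(du).$$
Let $|q\wedge v|=(|q|^2|v|^2-\langle q,v\rangle^2)^{1/2}$. Since $|q\wedge v|=|q||w|$, the measure $\mathfrak n_N$ is a constant multiple of $|q\wedge v|^{-(N-3)}dq\,dv$.

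**Lemma 3.1.** *Let $s>0$, $R\ge1$ and $r\in[0,1]$. Then*

*(i) $\mathcal N(0,s^2I)\otimes\mathcal N(0,I)\le s^{-3}\,\mathfrak n_N$;*

*(ii) $\mathfrak n_N(|q|\le R,\ |v|\le R)\le R^6$;*

*(iii) for every fixed $q\ne0$, the velocity measure $\mathfrak b=\beta_2(dw)\beta_1(du)$ satisfies*
$$(1_{\{|v|\le R\}}\,\mathfrak b)\,O_r\le(2R)^{6(1-r)}\,\mathfrak b .$$

*Proof.* Parts (i) and (ii) follow from (3.1).

For (iii), note that $|w|^{-k}$ is the Newtonian kernel of $\mathbb R^{k+2}$. By Newton's theorem [13, Theorem 9.7], its average over the sphere of radius $t$ about $w$ is $\max\{|w|,t\}^{-k}$. Hence every rotation-invariant measure $\eta$ of finite mass $\|\eta\|$ satisfies
$$\eta*\beta_j\le\|\eta\|\,\beta_j \tag{3.2}$$
for $j=2$. The same holds trivially for $j=1$. The refresh acts independently on $w$ and $u$, by a dilation with ratio $r$ followed by convolution with $\mathcal N(0,\sigma^2I)$, where $\sigma^2=1-r^2$.

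Suppose first that $r\ge\frac12$. The dilation maps $\beta_j$ to $r^{-j}\beta_j$, so (3.2) gives $\mathfrak b\,O_r\le r^{-3}\mathfrak b$. By convexity, $4^{r-1}\le r$ on $[\frac12,1]$, and therefore $r^{-3}\le2^{6(1-r)}$.

Suppose now that $r<\frac12$, so that $\sigma\ge\frac12$. Let $\eta_j$ be the image under the dilation of $\beta_j$ restricted to the ball of radius $R$. It is rotation-invariant and has mass at most $R^j$. By (3.1) and (3.2),
$$\eta_j*\mathcal N(0,\sigma^2I)\le\sigma^{-j}\,\eta_j*\beta_j\le(2R)^j\beta_j\qquad(j=1,2).$$
The product of the two factors is $(2R)^3\le(2R)^{6(1-r)}$. ∎

### 3.2. The rise of $G$

Let $U=U_\circ$, and use the standardized position $q=(\sqrt\kappa\,x^{(1)},x^{(2)})$. Then
$$G=\tfrac{\bar h^2}8|q^{(1)}|^2+\tfrac{h^2}8|q^{(2)}|^2 .$$
Let $Q_n$ be the standardized version of $X_n$. For $s_1,s_2\in(0,1]$, let $\nu_{s_1,s_2}$ be the law under which $q^{(1)}\sim\mathcal N(0,s_1^2I)$, $q^{(2)}\sim\mathcal N(0,s_2^2I)$ and $v\sim\varphi$ are independent. The *total refreshment* of the first $n$ steps is
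$$\rho=\sum_{j=1}^n(1-r_j).$$

**Proposition 3.2** (Speed limit). *Let $d\ge8$ and $\bar h<2$. For every orbit chain started from $\nu_{s_1,s_2}$, all $g_0,g_1\in\mathbb R$ and all $R\ge1$,*
$$\mathbb P\big(G(X_n)\ge g_1,\ |Q_n|\le R\big)\le\mathbb P\big(G(X_0)>g_0\big)+\frac{2d(1+\rho)}{R^2}+\frac{(2R)^{12(1+\rho)}}{(s_1s_2)^3}\,e^{-(g_1-g_0)} .$$

*Proof. The comparison measure.* Put $\mathfrak m=e^{-G}\,\mathfrak n_{d_1}\otimes\mathfrak n_{d_2}$. Its density with respect to $\mu$ is a constant multiple of
$$\psi=e^{\tilde H}\prod_{b=1,2}|q^{(b)}\wedge v^{(b)}|^{-(d_b-3)} .$$
On each block, $\Phi$ and $S$ act on the pair $(q^{(b)},v^{(b)})$ through a $2\times2$ matrix of determinant $\pm1$. They therefore preserve the wedge norms, and they preserve $\tilde H$ by (2.2). So $\psi$ is constant on orbits.

For an orbit move $M$ and a measurable set $B$, it follows that $\psi\,M1_B=M(\psi1_B)$. Integrating against $\bar\mu$ shows that $M$ preserves $\psi\bar\mu$, and hence $\mathfrak m\otimes\alpha$.

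*Propagation.* Kill the chain at time $0$ if $G(X_0)>g_0$. Kill it also at the first $j\in\{0,\dots,n\}$ for which the velocity after $j$ steps has norm greater than $R$. By Lemma 3.1(i), the surviving part of the initial law is at most
$$(s_1s_2)^{-3}e^{g_0}\,\mathfrak m\otimes\alpha .$$
A refresh changes neither the position nor the auxiliary variable. By Lemma 3.1(iii), applied in each block, the $j$-th refresh multiplies such an upper bound by at most $(2R)^{12(1-r_j)}$. Orbit moves leave the bound unchanged. So the surviving law after $n$ steps is at most
$$(s_1s_2)^{-3}e^{g_0}(2R)^{12\rho}\,1_{\{|v|\le R\}}\,\mathfrak m\otimes\alpha .$$
By Lemma 3.1(ii), $\mathfrak m(G\ge g_1,\ |q|\le R,\ |v|\le R)\le e^{-g_1}R^{12}$. This gives the last term of the claim.

*Large velocities.* Let $\tilde H_j$ be the value of $\tilde H$ after $j$ steps. Since $\bar h<2$, we have $\tilde H\ge\frac12|v|^2$. Moves preserve $\tilde H$, and the $j$-th refresh raises its conditional mean by at most $\frac d2(1-r_j^2)\le d(1-r_j)$. Hence
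$$\tilde H_j+d\sum_{j<i\le n}(1-r_i)$$
is a nonnegative supermartingale. Its initial mean is at most $d(1+\rho)$, because $\mathbb E\tilde H_0\le d$. By the maximal inequality, the probability that some velocity exceeds $R$ is at most $2d(1+\rho)/R^2$. ∎

**Corollary 3.3.** *Let $\bar h<2$, $0<\delta\le\frac12$ and $\delta^2d\ge2560$. Let $s_1^2=1-\delta$ and $(2\kappa)^{-1}\le s_2^2\le1$. If an orbit chain started from $\nu_{s_1,s_2}$ satisfies $\mathrm{TV}(\mathrm{Law}(X_n),\mu_x)\le\frac12$, then $n\ge1$ and*
$$h^2\kappa\,\delta d\le C\Lambda\,(1+\rho).$$

*Proof.* Write $\nu=\nu_{s_1,s_2}$ and $\Delta=\bar h^2\delta d/64$. Then
$$\mathbb E_\mu G-\mathbb E_\nu G\ge\tfrac{\bar h^2}8\,\delta d_1\ge4\Delta,$$
and the variance of $G$ under either law is at most $\bar h^4d/32$. Put $g_0=\mathbb E_\nu G+\Delta$ and $g_1=\mathbb E_\mu G-\Delta$, so that $g_1-g_0\ge2\Delta$. By Chebyshev's inequality, both $\nu(G>g_0)$ and $\mu(G<g_1)$ are at most $128/(\delta^2d)\le0.05$. In particular $\mathrm{TV}(\nu_x,\mu_x)\ge0.9$, so $n\ge1$.

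If $\rho>d$, the claim holds because $\bar h^2\delta d\le2d$. Otherwise take $R=10d$. Then $\mu(|q|>R)\le0.01$ and $2d(1+\rho)/R^2\le0.04$. The event in Proposition 3.2 has probability at least $0.94$ under $\mu_x$, and hence at least $0.44$ under the chain. Since $(s_1s_2)^{-2}\le4\kappa$, the proposition gives
$$0.35\le(4\kappa)^{3/2}(20d)^{12(1+\rho)}e^{-2\Delta}.$$
Take logarithms. ∎

## 4. Motion in the flat directions

Throughout this section we consider a one-step chain on $U_\circ$, run for $n\ge1$ steps. Put
$$\sigma=\sqrt{1-r^2},\qquad \tau=\min\{n,(1-r)^{-1}\},\qquad c_1=10^{-5}.$$

Let $y_j$ be the position of the flat block after $j$ steps. Let $u_j^-$ and $u_j^+$ be its velocity just before and just after the $j$-th move, and let $u_0^+$ be its initial velocity. Then $u_j^-=ru_{j-1}^++\sigma\xi_j$, and
$$\begin{aligned}
&\text{on acceptance:}&&y_j=y_{j-1}+h\big(u_j^--\tfrac h2y_{j-1}\big),\qquad u_j^+=u_j^--\tfrac h2(y_{j-1}+y_j);\\
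&\text{on rejection:}&&y_j=y_{j-1},\qquad u_j^+=-u_j^- .
\end{aligned} \tag{4.1}$$

### 4.1. From the Gaussian start

The rejections may be correlated with the flat block. We therefore bound the displacement over all possible patterns of rejections at once.

**Lemma 4.1.** *Let $d\ge2^{14}$, and start from $\nu_\circ$. If $h^2n\tau\le c_1$ and $hn\le c_1\sqrt d$, then $\mathrm{TV}(\mathrm{Law}(X_n),\mu_x)\ge0.7$.*

*Proof.* Let $\epsilon_j=\pm1$ according as the number of rejections among the first $j-1$ moves is even or odd. This sign is determined before the $j$-th refresh, so the vectors $\epsilon_j\xi_j$ are independent standard Gaussians. Define
$$\hat u_0=u_0^+,\qquad \hat u_j=r\hat u_{j-1}+\sigma\epsilon_j\xi_j .$$
The $d_2\times n$ matrix $W$ with columns $\hat u_1,\dots,\hat u_n$ has independent rows of law $\mathcal N(0,\Sigma)$, where $\Sigma_{ij}=r^{|i-j|}$. We have $\operatorname{tr}\Sigma=n$, and bounding the row sums gives $\|\Sigma\|\le2\tau$. For such a matrix, Gordon's form of Chevet's inequality [9] states that
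$$\mathbb E\|W\|\le\sqrt{d_2\|\Sigma\|}+\sqrt{\operatorname{tr}\Sigma},$$
where $\|\cdot\|$ is the operator norm. By the hypotheses,
$$\mathbb E\big[h\sqrt n\,\|W\|\big]\le\sqrt{2c_1d_2}+c_1\sqrt d\le\tfrac1{200}\sqrt{d_2}. \tag{4.2}$$

Put $Y=\max_{0\le j\le n}|y_j|$ and $e_j=\epsilon_ju_j^--\hat u_j$. By (4.1), $\epsilon_{j+1}u_j^+=\epsilon_ju_j^-+f_j$ with $|f_j|\le hY$. Hence $e_1=0$ and $e_{j+1}=r(e_j+f_j)$, which gives $|e_j|\le hY(\tau-1)$.

Let $\chi_i\in\{0,1\}$ indicate acceptance of the $i$-th move. Then
$$y_j=y_0+h\sum_{i\le j}\chi_i\Big(\epsilon_i\hat u_i+\epsilon_ie_i-\tfrac h2y_{i-1}\Big).$$
The vector of coefficients $(\chi_i\epsilon_i)_{i\le j}$ has norm at most $\sqrt n$. Therefore
$$Y\le|y_0|+h\sqrt n\,\|W\|+h^2n\tau\,Y .$$

By (4.2), the middle term is at most $0.05\sqrt{d_2}$ with probability at least $0.9$. The coordinates of $y_0$ have variance at most $\frac12$, so Chebyshev's inequality gives $|y_0|\le0.75\sqrt{d_2}$ with probability at least $0.9$. Thus $|y_n|\le0.9\sqrt{d_2}$ with probability at least $0.8$. Under $\mu_x$ this event has probability at most $0.1$, again by Chebyshev's inequality. ∎

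### 4.2. From a half-space

In this subsection $y_j$, $u_j^\pm$ and $\xi_j$ refer to the first coordinate of the flat block only. Let $\nu''=\mu(\,\cdot\mid y\le0)$, so that $M_2(\nu'')=\sqrt2$. The subscript $\mu$ indicates the chain started in equilibrium.

**Lemma 4.2.** *If an orbit chain started from $\nu''$ satisfies $\mathrm{TV}(\mathrm{Law}(X_n),\mu_x)\le\frac14$, then $\mathbb E_\mu(y_n-y_0)^2\ge10^{-3}$.*

*Proof.* The hypothesis gives $\mathbb P_{\nu''}(y_n>0)\ge\frac14$. On the other hand,
$$\mathbb P_{\nu''}(y_n>0)\le2\,\mathbb P_\mu\big(-\tfrac18\le y_0\le0\big)+2\,\mathbb P_\mu\big(|y_n-y_0|>\tfrac18\big)\le0.1+128\,\mathbb E_\mu(y_n-y_0)^2 .\qquad∎$$

The next proof is a discrete version of the forward-backward martingale decomposition of Lyons and Zheng [17]. It applies here because acceptance and rejection obey the same linear identity.

**Lemma 4.3.** *For a one-step chain with $h\le1$, we have $\mathbb E_\mu(y_n-y_0)^2\le25\,h^2n\tau$.*

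*Proof.* In both cases of (4.1),
$$y_j-y_{j-1}=\frac{h}{2-h^2/2}\,(u_j^-+u_j^+).$$
So $|y_n-y_0|\le h|Z|$ with $Z=\sum_{j=1}^n(u_j^-+u_j^+)$. In equilibrium every velocity is standard Gaussian, and therefore $\|Z\|_{L^2}\le2n$.

For $r<1$, put $\xi_j^*=\sigma u_{j-1}^+-r\xi_j$. The pair $(u_j^-,\xi_j^*)$ is an orthogonal transform of $(u_{j-1}^+,\xi_j)$. In equilibrium the latter is a standard Gaussian pair, independent of all other components of the state. Hence $\xi_j^*$ is standard Gaussian and independent of the whole state just after the $j$-th refresh. By the Markov property, it is independent of $(\xi_i^*)_{i>j}$. So the $\xi_j^*$ are independent, as are the $\xi_j$.

Since $\xi_j+\xi_j^*=\frac{1-r}{\sigma}(u_{j-1}^++u_j^-)$, regrouping the sum gives
$$Z=u_1^-+u_n^++\frac{\sigma}{1-r}\sum_{j=2}^n(\xi_j+\xi_j^*).$$
It follows that
$$\|Z\|_{L^2}\le2+2\sqrt{\frac{2n}{1-r}}\le5\sqrt{\frac{n}{1-r}} .$$
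The two bounds together give $\|Z\|_{L^2}\le5\sqrt{n\tau}$. ∎

## 5. Proof of the lower bounds

For a one-step chain, $\rho=n(1-r)$, so $1+\rho\le2n/\tau$. The conclusion of Corollary 3.3 then reads
$$\frac n\tau\ge\frac{c\,h^2\kappa\,\delta d}{\Lambda}. \tag{5.1}$$

*Proof of Theorem 1.* Suppose that $\mathrm{TV}(\mathrm{Law}(X_n),\mu_x)\le\frac12$. The start $\nu_\circ$ is $\nu_{s_1,s_2}$ with $s_1^2=\frac12$ and $s_2^2=(2\kappa)^{-1}$. So $n\ge1$, and (5.1) holds with $\delta=\frac12$.

By Lemma 4.1, either $n\tau>c_1/h^2$ or $hn>c_1\sqrt d$. In the first case, multiplying by (5.1) gives $n^2\ge c\kappa d/\Lambda$. In the second, $h<2/\sqrt\kappa$ gives $n>\frac12c_1\sqrt{\kappa d}$. The statement about OBABO follows from Lemma 2.3. ∎

*Proof of Theorem 2(i).* Put $\delta=\frac12\sqrt{K/d}$. Then $\delta\le\frac12$ and $\delta^2d=K/4\ge2560$. Let $\nu'=\nu_{s_1,1}$ with $s_1^2=1-\delta$. A Gaussian integral gives
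$$\log M_2(\nu')=-\tfrac{d_1}4\log(1-\delta^2)\le\tfrac13d_1\delta^2\le K .$$
Let $\nu''$ be the half-space start of Section 4.2.

Suppose that the distance after $n$ steps is at most $\frac14$ from both starts. From $\nu'$ we obtain $n\ge1$ and (5.1). From $\nu''$ we obtain $h^2n\tau\ge c_1$. This is trivial if $h>1$, and otherwise it follows from Lemmas 4.2 and 4.3. Multiplying the two inequalities gives
$$n^2\ge\frac{c\,\kappa\,\delta d}{\Lambda}=\frac{c\,\kappa\sqrt{dK}}{2\Lambda}.\qquad∎$$

*Proof of Corollary 2.4.* Metropolized HMC is an orbit chain with $r_j=0$, so $\rho=n$. Corollary 3.3, applied to $\nu'$, gives $n\ge ch^2\kappa\delta d/\Lambda$.

Define $\theta\in(0,\pi)$ by $2\sin(\theta/2)=h$. By (2.1), $J$ Verlet steps send a flat coordinate $y$ with velocity $u$ to
$$y\cos(J\theta)+hu\,\frac{\sin(J\theta)}{\sin\theta}.$$
This differs from $y$ by at most $Jh(|y|+|u|)$. Hence $\mathbb E_\mu(y_1-y_0)^2\le4h^2\,\mathbb EJ^2$.

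The position chain is reversible. As in [7], the spectral theorem and the inequality $1-t^n\le n(1-t)$ on $[-1,1]$ give
$$\mathbb E_\mu(y_n-y_0)^2\le n\,\mathbb E_\mu(y_1-y_0)^2 .$$
By Lemma 4.2, $nh^2\,\mathbb EJ^2\ge c$. Multiply the two lower bounds. ∎

## 6. Proof of the upper bounds

Let $U\in\mathcal G$, $\gamma=2$ and $1\le K\le d$. For Theorem 3 we take $K=1$. With a large absolute constant $C_*\ge10$ to be fixed at the end, put
$$\bar h^2=\frac1{C_*\Lambda\sqrt{dK}},\qquad E=\Big\lceil\frac2h\log\frac{10^4\sqrt{\kappa d}}{h}\Big\rceil . \tag{6.1}$$
Then $\bar h^4d\le10^{-2}$ and $1/h\le\sqrt{C_*\Lambda\kappa d}$. With $C$ independent of $C_*$, it follows that
$$\log E\le C\Lambda\log C_*,\qquad E\le C\sqrt{C_*}\,(\log C_*)\,\Lambda^{3/2}\sqrt\kappa\,(dK)^{1/4}. \tag{6.2}$$

### 6.1. The two integrators

Work in an eigenbasis of $\Omega$. Position Verlet acts on $(q_i,v_i)$ by
$$q'=\big(1-\tfrac{\omega^2}2\big)q+\omega\big(1-\tfrac{\omega^2}4\big)v,\qquad v'=-\omega q+\big(1-\tfrac{\omega^2}2\big)v .$$
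Define
$$\begin{aligned}
&\text{for velocity Verlet:}&&p_i=(1-\omega_i^2/4)^{1/2}q_i,&&g_i=\frac{\omega_i^2}{8(1-\omega_i^2/4)};\\
&\text{for position Verlet:}&&p_i=(1-\omega_i^2/4)^{-1/2}q_i,&&g_i=-\frac{\omega_i^2}8 .
\end{aligned}$$
In both cases the integrator rotates $(p_i,v_i)$ by an angle $\theta_i$ with $\cos\theta_i=1-\omega_i^2/2$, and
$$H=\tfrac12\big(|p|^2+|v|^2\big)+\sum_ig_ip_i^2,\qquad|g_i|\le\bar h^2/6 .$$
In these coordinates the two integrators differ only through the $g_i$, which have opposite signs.

Let $\mathsf K$ be the kernel of one unadjusted step, in which the proposal is always accepted. It preserves the standard Gaussian law $\tilde\mu$ of $(p,v)$. Under $\mu$, the coordinate $p_i$ has variance $1+\eta_i$ with $|\eta_i|\le\bar h^2/3$. Hence
$$\|d\mu/d\tilde\mu\|_{L^2(\tilde\mu)}^2=\prod_i(1-\eta_i^2)^{-1/2}\le e^{\bar h^4d/9},\qquad\mathrm{TV}(\mu,\tilde\mu)\le0.02. \tag{6.3}$$

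The accumulated energy error of the first $j$ unadjusted steps is
$$D_j=\sum_ig_i\big(p_i(j)^2-p_i(0)^2\big).$$
Let $\mathcal B=\{\max_{j\le E}D_j>\frac1{10}\}$, an event for the unadjusted chain.

**Lemma 6.1.** *If $\mathbb E_\nu(|p|^2+|v|^2)\le12\kappa d$, then $\mathrm{TV}(\nu P,\mu)\le0.15+\mathbb P_\nu(\mathcal B)$.*

*Proof.* Drive the adjusted and unadjusted chains with the same noises. As in [3, Proposition 5.1], the threshold after $j$ accepted moves is $\ell-D_j$. So the two chains agree throughout the epoch if $\ell>\max_jD_j$. This fails with probability at most $0.1+\mathbb P_\nu(\mathcal B)$. By (6.3), it remains to show that $\mathrm{TV}(\nu\mathsf K^E,\tilde\mu)\le0.03$.

In direction $i$, the linear part of $\mathsf K$ is $A_i=FR_iF$, where $F=\operatorname{diag}(1,e^{-h})$ and $R_i$ is the rotation. The matrix $B=e^hA_i$ has determinant one and norm at most $e$. Its half-trace is $t=\cosh(h)\cos\theta_i$. Since $h\le\omega_i\le1$,
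$$0\le t\le e^{h^2/2}(1-h^2/2)\le1 .$$
By the Cayley-Hamilton theorem, $B^E=\mathsf U_{E-1}(t)B-\mathsf U_{E-2}(t)I$. Here the Chebyshev polynomials of the second kind satisfy $|\mathsf U_j|\le j+1$ on $[-1,1]$. So the full linear part $A$ satisfies
$$\varepsilon:=\|A^E\|\le4Ee^{-Eh}\le\frac4he^{-Eh/2}\le\frac{4\cdot10^{-4}}{\sqrt{\kappa d}} .$$

Because $\mathsf K$ preserves $\tilde\mu$, we have $\delta_z\mathsf K^E=\mathcal N(A^Ez,\ I-A^E(A^E)^\top)$ in the coordinates $z=(p,v)$. Its relative entropy with respect to $\tilde\mu$ is at most $\varepsilon^2(\frac12|z|^2+d)$. By convexity,
$$\mathrm{KL}(\nu\mathsf K^E\,\|\,\tilde\mu)\le7\kappa d\,\varepsilon^2\le2\cdot10^{-6}.$$
Pinsker's inequality completes the proof. ∎

### 6.2. Downhill starts

**Lemma 6.2.** *Suppose that initially $v\sim\varphi$ and $p_i\sim\mathcal N(0,s_i^2)$, all independent, with $g_i(s_i^2-1)\ge0$ for every $i$. Then*
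$$\mathbb P(\mathcal B)\le E\,\exp\big(-\tfrac1{10}C_*\Lambda K+\tfrac1{12}K\big).$$

*Proof.* Fix $i$ and $j$, and write $s=s_i$. By linearity,
$$p_i(j)=a\,p_i(0)+\sqrt{1-a^2}\,\zeta$$
for a number $a\in[-1,1]$ and a standard Gaussian $\zeta$ independent of $p_i(0)$. Indeed, the law of the second summand does not depend on $s$, and its variance is $1-a^2$ because $s=1$ is stationary.

Thus $p_i(j)^2-p_i(0)^2$ is a quadratic form in the standard Gaussian pair $(p_i(0)/s,\zeta)$. Its matrix $T$ has trace $(1-a^2)(1-s^2)$ and determinant $-(1-a^2)s^2$. If $|b|\le\frac14$ and $b(s^2-1)\ge0$, then
$$\det(I-2bT)=1+(1-a^2)\big[2b(s^2-1)(1-2b)-4b^2\big]\ge1-4b^2>0 .$$
This holds along the whole segment from $0$ to $b$, so $I-2bT$ is positive definite. Hence
$$\mathbb E\,e^{b\,(p_i(j)^2-p_i(0)^2)}=\det(I-2bT)^{-1/2}\le(1-4b^2)^{-1/2}\le e^{3b^2}.$$

Take $t=\bar h^{-2}\sqrt{K/d}=C_*\Lambda K$ and $b=tg_i$, so that $|b|\le\frac16$. The coordinates evolve independently, and therefore
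$$\mathbb Ee^{tD_j}\le e^{t^2\bar h^4d/12}=e^{K/12}.$$
Apply Markov's inequality and sum over $j\le E$. ∎

*Proof of Theorem 3.* Take $K=1$. In case (i), $g_i>0$ and $s_i^2=2\lambda_i(1-\omega_i^2/4)\ge1$. In case (ii), $g_i<0$ and $s_i^2=\lambda_i/(2\kappa(1-\omega_i^2/4))\le1$.

So Lemma 6.2 applies in both cases, and by (6.2) it gives $\mathbb P(\mathcal B)\le0.1$ once $C_*$ is large enough. Also $\mathbb E(|p|^2+|v|^2)\le3\kappa d$ in both cases. Lemma 6.1 gives the accuracy, and (6.2) bounds $E$. ∎

*Proof of Theorem 2(ii).* By Jensen's inequality and the Cauchy-Schwarz inequality,
$$\mathbb E_\nu H\le4\log\mathbb E_\nu e^{H/4}\le4K+2\log\mathbb E_\mu e^{H/2}=4K+2d\log2\le6d .$$
For velocity Verlet, $|p|^2+|v|^2\le2H$, so Lemma 6.1 applies.

Lemma 6.2 applies to $\tilde\mu$, for which all $s_i=1$. Two applications of the Cauchy-Schwarz inequality, together with (6.3), give
$$\mathbb P_\nu(\mathcal B)\le e^K\,\mathbb P_\mu(\mathcal B)^{1/2}\le2e^K\,\mathbb P_{\tilde\mu}(\mathcal B)^{1/4}\le2E^{1/4}\exp\big(2K-\tfrac1{40}C_*\Lambda K\big).$$
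By (6.2), this is at most $0.1$ for a large absolute constant $C_*$. Lemma 6.1 and (6.2) complete the proof. ∎

## 7. Discussion and open problems

*Beyond Gaussian targets.* Theorem 1 and Theorem 2(i) give lower bounds on every class of targets that contains $U_\circ$. The upper bounds use linearity and are proved for fixed accuracy only. We do not know whether an overdispersed start, or OABAO from $\nu_\circ$, yields $\sqrt\kappa\,d^{1/4}$ under the Frobenius-norm assumption of [15]. Nor do we know whether the factor $K^{1/2}$ in [15] can be lowered to $K^{1/4}$ on that class. Theorem 2(i) rules out any smaller power of $K$.

*The Hessian-Lipschitz term.* The bound of [3] has a second term, $\sqrt{L_H}(d/m)^{3/4}$, where $L_H$ is the Lipschitz constant of the Hessian. Our results show that the whole bound is optimal, up to logarithms, in the range $L_H\le L\sqrt{m/d}$ where the first term dominates. They do not decide whether the second term is needed outside that range.

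*Tuning that changes in time.* Proposition 3.2 allows arbitrary refresh coefficients and arbitrarily long Verlet trajectories, but it needs a constant step size. The bounds of Section 4 for one-step chains also use a constant friction. Schedules that vary $h$ or $\gamma$ during the run are therefore not covered by Theorem 1, and the least cost that such a schedule can achieve from $\nu_\circ$ is open.

## References

[1] S. Apers, S. Gribling and D. Szilágyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. *J. Mach. Learn. Res.* 25 (2024).

[2] N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279 (2026).

[3] N. Bou-Rabee. Persistence Pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781 (2026).

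[4] N. Bou-Rabee. Breaking Resonance: Square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322 (2026).

[5] N. Bou-Rabee and S. Oberdörster. Mixing of Metropolis-adjusted Markov chains via couplings: the high acceptance regime. *Electron. J. Probab.* 29 (2024).

[6] N. Bou-Rabee and J. M. Sanz-Serna. Geometric integrators and the Hamiltonian Monte Carlo method. *Acta Numer.* 27 (2018), 113–206.

[7] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2 (1992), 137–172.

[8] O. F. Christensen, G. O. Roberts and J. S. Rosenthal. Scaling limits for the transient phase of local Metropolis-Hastings algorithms. *J. R. Stat. Soc. Ser. B* 67 (2005), 253–268.

[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985), 265–289.

[10] A. M. Horowitz. A generalized guided Monte Carlo algorithm. *Phys. Lett. B* 268 (1991), 247–252.

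[11] J. Kuntz, M. Ottobre and A. M. Stuart. Non-stationary phase of the MALA algorithm. *Stoch. Partial Differ. Equ. Anal. Comput.* 6 (2018), 446–499.

[12] Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS* (2021). arXiv:2106.05480.

[13] E. H. Lieb and M. Loss. *Analysis*, 2nd ed. American Mathematical Society (2001).

[14] R. M. Neal. Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950 (2020).

[15] S. Oberdörster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305 (2026).

[16] M. S. Zhang, J. M. Altschuler and S. Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741 (2026).

[17] T. J. Lyons and W. A. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158 (1988), 249–271.
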